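# The Limits of PAC-Bayesian Localization: Minimax Error Rates for a Given Density of States

Claude

*Autonomous unpublished manuscript*

## Preface

The non-random local bound of Catoni (2007) controls the error rate of a Gibbs posterior through one object, the law of the expected error rate under the prior. For every such law, we determine the best error rate that any posterior distribution can guarantee, up to a factor $1+\epsilon$ on the sample size and a remainder free of any complexity term. A single estimator reaches this limit without knowing the law.

When the law has a log-concave distribution function, Catoni's bound is optimal, constants included. For other laws, Gibbs posteriors may overfit at every temperature on a problem which is exponentially easy. Under his parametric complexity assumption we obtain the asymptotically optimal constants. Leaving the model improves them by exactly $\sqrt{2(1-R^*)}$, where $R^*\in(0,1/2)$ is the best error rate in the model, and a vote of three rules achieves this gain.

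## Introduction

We keep the notation of Catoni (2007). A model is a measurable family of classification rules $f_\theta:\mathcal X\to\mathcal Y$, $\theta\in\Theta$, with $\mathcal Y$ finite, together with a prior distribution $\pi$. The sample has distribution $\mathbb P=P^{\otimes N}$. The error indicator $\sigma(\theta)=\mathbb 1[f_\theta(X)\ne Y]$ has expectation $R(\theta)$ and empirical mean $r(\theta)$. A posterior distribution $\rho$ is a probability measure on $\Theta$ depending on the sample, and $\pi_{\exp(h)}$ has a density proportional to $e^h$ with respect to $\pi$. We write $\mathcal K$ for the Kullback divergence, and $\mathcal K(q,x)$ for its value between two Bernoulli distributions.

Let $\nu$ be the law of $R(\theta)$ under $\pi$, which we call the *density of states*. Let
$$V(q)=\nu([0,q]),\qquad F(\lambda)=-\log\pi[\exp(-\lambda R)].$$
Catoni (2007, Section 1.3.3) proves that for any $0\le\beta<\lambda$, the average error rate $b=\mathbb P[\pi_{\exp(-\lambda r)}(R)]$ of the Gibbs posterior satisfies
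$$\lambda\Phi_{\lambda/N}(b)-\beta b\le F(\lambda)-F(\beta),\qquad \Phi_a(b)=-a^{-1}\log[1-(1-e^{-a})b]. \tag{0.1}$$
The solutions $b\in[0,1]$ form an interval containing $0$, since $\Phi_a$ is convex. Let $B_N(\nu)$ be the infimum over $(\beta,\lambda)$ of the largest solution.

To see how far this bound can be improved, we study
$$\mathcal R_N(\nu)=\sup_{\text{model}}\ \inf_\rho\ \sup_{P\text{ with density of states }\nu}\mathbb P[\rho(R)].$$
No bound on the error rate of a posterior distribution, valid for all models and depending on $\nu$ only, can be smaller. We will show that $\mathcal R_N(\nu)$ is given by the threshold
$$U_N(\nu)=\sup\Big\{p\in[0,1]:\ V(q)\le\int_{[p,1]}e^{-N\mathcal K(q,x)}\,\nu(dx)\ \text{ for all }0\le q<p\Big\}. \tag{0.2}$$
The condition says that, at every level $q<p$, the rules of error rate at most $q$ are outweighed by rules of error rate at least $p$ which look as good by chance. If it holds for $p$, it holds for all smaller values.

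The first chapter proves this characterization (Theorem 1.3.2). The second shows that $B_N(\nu)$ exceeds $\mathcal R_N(\nu)$ by at most $C\sqrt{\log(N)/N}$ when $\log V$ is concave and the error rates involved stay away from $0$ and $1$ (Theorem 2.1.1). Without concavity the difference may be of order one (Theorem 2.2.1).

The third chapter deals with optimal constants, a question which Catoni (2007, Section 2.1) sets aside. His parametric and margin assumptions read, with $R^*=\inf_\Theta R$,
$$\sup_{\gamma>0}\gamma\,[\pi_{\exp(-\gamma R)}(R)-R^*]\le d, \tag{0.3}$$
$$R(\theta)-R(\widetilde\theta)\ge c\,P[f_\theta(X)\ne f_{\widetilde\theta}(X)]^\kappa,\qquad\theta\in\Theta. \tag{0.4}$$
Let us put
$$\Gamma=\min_{0<y<1}\frac{2\log(1/y)}{(1-y)^2}\simeq4.911,\qquad \Gamma_0=\min_{0<y<1}\frac{\log(1/y)}{1-y+y\log y}\simeq3.351,$$
and $\Delta_\kappa(G)=c^{-1/(2\kappa-1)}(Gd/N)^{\kappa/(2\kappa-1)}$. When $d\to\infty$ and $d/N\to0$, the best worst-case excess error rates under (0.3) are equivalent to the following values.

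| Setting | Estimators | Explicit bound in Catoni (2007) | Optimal value |
|---|---|---|---|
| $R^*=0$ | posteriors | $5.55\,d/N$ | $\Gamma_0\,d/N$ |
| $0<R^*<1$ | posteriors | $\sqrt{8R^*d/N}$ | $\sqrt{\Gamma R^*(1-R^*)d/N}$ |
| $0<R^*<1/2$ | all | $\sqrt{8R^*d/N}$ | $\sqrt{\Gamma R^*d/(2N)}$ |
| (0.4), $\kappa>1$ | Gibbs posteriors | $\Delta_\kappa(G_\kappa)$, $5.54<G_\kappa<22.2$ | $\Delta_\kappa(\Gamma)$ |

In the last setting, no estimator of any kind goes below $\Delta_\kappa(2)$. We do not close the gap between $2$ and $\Gamma$.

The balance between entropy and energy in (0.2) goes back to the shell decomposition of Haussler, Kearns, Seung and Tishby (1996). They bound the error of empirical minimizers in finite classes, and show tightness for the worst consistent rule. Langford and McAllester (2004) made such bounds empirical. Local bounds were also developed by Zhang (2006) and by Mourtada, Vaškevičius and Zhivotovskiy (2023). The matching lower bounds we know of, such as those of Audibert (2004) and Zhang (2006), concern orders of magnitude in particular families of problems. Picard-Weibel et al. (2025) relate the best value of a given empirical PAC-Bayesian bound to the law of $r$ under $\pi$, which limits that bound rather than the estimators.

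Our lower bounds hold for every posterior distribution and every $\nu$, with the exact leading constant. As is usual in minimax theory, the models realizing them depend on $N$. They are planted versions of the random energy models of Derrida (1981, 1985).

# 1. The minimax error rate

In the first two chapters, $N\ge3$ and
$$\delta=4\sqrt{\log(N)/N},\qquad q^{\pm}=(\sqrt q\pm\delta)_+^2 .$$

## 1.1. Basic inequalities

Chernoff's inequality gives $\mathbb P[r(\theta)\le s]\le e^{-N\mathcal K(s,R(\theta))}$ for $s\le R(\theta)$, and the same bound for the upper tail. Moreover $\mathcal K(q,x)\ge(\sqrt q-\sqrt x)^2$, so that
$$\mathbb P\big[\sqrt{r(\theta)}>\sqrt{R(\theta)}+t\big]\le e^{-Nt^2},\qquad\mathbb P\big[\sqrt{r(\theta)}<\sqrt{R(\theta)}-t\big]\le e^{-Nt^2}. \tag{1.1}$$
Such fluctuations have little effect on large divergences.

**Lemma 1.1.1.** *For any $\epsilon>0$ there is $A\ge2$, depending on $\epsilon$ only, such that for any $q,x\in[0,1]$ with $\sqrt x\ge\sqrt q+A\delta$,*
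$$(1+\epsilon)\,\mathcal K(q^+,x)\ge\mathcal K(q^-,x)+\delta^2 .$$

*Proof.* We may assume $x<1$. Let $u_s=x-s(x-q^-)$, $g(s)=\mathcal K(u_s,x)$ and $g_0(s)=s+(1-s)\log(1-s)$. Both functions vanish at $0$ with their derivatives, and
$$\frac{g''(s)}{g_0''(s)}=(x-q^-)^2\,\frac{1-s}{u_s}\,\frac1{1-u_s}$$
is non-increasing. Hence so are $g'/g_0'$ and $g/g_0$, which gives $g(s)\ge g_0(s)g(1)$.

Now $q^+=u_s$ for some $s\ge1-2/A$, and $g_0(1)=1$. For $A$ large we therefore have $\mathcal K(q^-,x)\le(1+\frac\epsilon2)\mathcal K(q^+,x)$, and also $\frac\epsilon2\mathcal K(q^+,x)\ge\frac\epsilon2(A-1)^2\delta^2\ge\delta^2$. $\square$

The next inequality is classical in channel coding (Verdú and Han, 1994).

**Lemma 1.1.2.** *Let $I$ be uniform on $\{1,\dots,M\}$. Given $I=i$, let the observation have density $L_i$ with respect to a probability measure $Q$. For any $a>0$, any randomized guess $\widehat I$ satisfies*
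$$\Pr(\widehat I=I)\le\Pr(L_I>a)+a/M .$$

*Proof.* We have $\Pr(\widehat I=I,\,L_I\le a)\le M^{-1}\sum_i a\,Q(\widehat I=i)\le a/M$. $\square$

Suppose in particular that we observe $N$ copies of $M$ independent Bernoulli variables, of mean $q$ in position $I$ and of mean $x\in(q,1)$ elsewhere. Let $Q$ give mean $x$ to all of them. Then $\log L_i=N[\mathcal K(r_i,x)-\mathcal K(r_i,q)]$ is a non-increasing function of the empirical mean $r_i$. Taking $s=(\sqrt q-\delta/2)_+^2$ and using (1.1), we obtain
$$\Pr(\widehat I=I)\le N^{-4}+e^{N\mathcal K(s,x)}/M. \tag{1.2}$$

## 1.2. Hiding all the good rules

Let $\nu$ be a probability measure on $[0,1]$, and let $p\in[1/N,1-1/N]$ be such that
$$V(q)\le N^{-11}\int_{[p,1]}e^{-(N+1)\mathcal K(q^-,x)}\,\nu(dx),\qquad0\le q<p. \tag{1.3}$$
We are going to hide each level below $p$ among worse rules of the same prior weight, while keeping the density of states exactly equal to $\nu$.

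*Cells.* For $j\in\mathbb Z$, put $x_j=[1-(1-p)(1-N^{-2})^j]_+$ and $C_j=[x_j,x_{j+1})$. These cells partition $[0,1)$, with $x_0=p$ and
$$x_{j+1}\le(1-N^{-2})x_j+N^{-2}. \tag{1.4}$$
Call $j$ *low* if $j<0$ and $\nu(C_j)>0$. There are at most $1+N^2\log N\le N^3$ low indices.

For a low $j$, let $s_j=(\sqrt{x_j}-\delta/2)_+^2$. Then $q^-\le s_j$ for any $q\in C_j$, and $p-s_j\ge1/N$. The derivative of $\mathcal K(s_j,x)$ with respect to $-\log(1-x)$ is $(x-s_j)/x$, which is at least $1/N$ when $x\ge p$. Thus $\mathcal K(s_j,x_k)\ge kN^{-3}$ for $k\ge0$, and
$$\sum_{k\ge0}e^{-\mathcal K(s_j,x_k)}\le1+N^3<N^4 .$$
Since (1.3) gives $\nu(C_j)\le N^{-11}\sum_{k\ge0}\nu(C_k)e^{-(N+1)\mathcal K(s_j,x_k)}$, there is $k=k(j)\ge0$ such that $\nu(C_k)\ge N^7\nu(C_j)e^{N\mathcal K(s_j,x_k)}$. Consequently
$$M_j\overset{\rm def}=1+\Big\lfloor\frac{\nu(C_{k(j)})}{N^3\nu(C_j)}\Big\rfloor\ge N^4e^{N\mathcal K(s_j,x_{k(j)})}. \tag{1.5}$$

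*The model.* The label is $Y=0$, and the pattern $X=(\xi_z)$ has one coordinate in $[0,1]$ for each of finitely many *sites* $z$. Site $z$ carries the rules $f_{z,u}(X)=\mathbb 1(\xi_z<u)$, $0<u<1$, and $u$ is uniform under the prior. If $u\mapsto P(\xi_z<u)$ is the left-continuous quantile function of some law, the error rate follows that law on the site. We say that a site has *type* $l$ when this law is $\nu(\cdot\mid C_l)$, and we call its quantile function $G_l$.

For each low $j$ we form a group of $M_j$ sites, each of prior mass $\nu(C_j)$. The site in some position $I_j$ receives type $j$, and the others receive type $k(j)$. By the definition of $M_j$, the sites of type $k\ge0$ have total mass at most $\nu(C_k)$. One last site, whose coordinate is independent of all the others, carries what remains of $\nu$ on $[p,1]$. The model does not depend on the positions $I_j$, and the density of states is $\nu$ whatever they are.

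*The joint law.* With probability $1-N^{-2}$, an example is *ordinary*. The coordinates in the groups are then independent, and a site of type $l$ has $\xi_z=0$ with probability $x_l$ and $\xi_z=1$ otherwise. With probability $N^{-2}$, they are drawn independently, with probability
$$N^2\big[G_l(u)-(1-N^{-2})x_l\big]$$
of being less than $u$. This quantity lies in $[0,1]$ by (1.4), and the mixture has the required marginals.

Draw the positions $I_j$ independently and uniformly. With probability at least $1-1/N$, all the examples in the sample are ordinary. Conditionally on this event the groups are independent, so by (1.2) and (1.5) each $I_j$ is guessed with probability at most $2N^{-4}$. A rule of error rate less than $p$ must belong to one of the sites $I_j$. Summing over the low indices, we have proved

**Proposition 1.2.1.** *Under (1.3), there are a binary model and finitely many distributions $P$, all with density of states $\nu$, such that any posterior distribution satisfies $\mathbb P[\rho(R<p)]\le3/N$ for one of them.*

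## 1.3. Microcanonical posterior distributions

For the upper bound we use the conditional distributions $\pi(\cdot\mid r\le s)$, taken equal to $\pi$ when the condition has measure zero. Let $q<s\le p\le1$ with $V(q)>0$, and put
$$a=\pi(R\le q,\ r>s),\qquad b=\pi(R\ge p,\ r\le s).$$
If $a<V(q)$, then
$$\pi(R\ge p\mid r\le s)\le\frac{b}{b+V(q)-a}\le\frac{a+b}{V(q)}.$$
If $a=V(q)$, the last bound is trivial. Fubini's theorem and Chernoff's inequality now give

**Lemma 1.3.1.** *For such $q$, $s$ and $p$,*
$$\mathbb P[\pi(R\ge p\mid r\le s)]\le e^{-N\mathcal K(s,q)}+\frac1{V(q)}\int_{[p,1]}e^{-N\mathcal K(s,x)}\,\nu(dx).$$

This matches Proposition 1.2.1, and the level $s$ can be learnt from a small part of the sample.

**Theorem 1.3.2.** *For any $\epsilon\in(0,1/2]$ there is a constant $C$ such that, for any $N\ge3$ and any probability measure $\nu$ on $[0,1]$,*
$$\sqrt{U_{(1+\epsilon)N}(\nu)}-C\sqrt{\frac{\log N}N}\ \le\ \sqrt{\mathcal R_N(\nu)}\ \le\ \sqrt{U_{(1-\epsilon)N}(\nu)}+C\sqrt{\frac{\log N}N}.$$
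*In every model, the upper bound is achieved for all $P$ by one posterior distribution, which does not depend on $\nu$.*

*Proof.* Enlarging $C$, we may assume $N\ge4/\epsilon$. Let $A$ be given by Lemma 1.1.1 for $\epsilon/2$.

For the lower bound, let $U=U_{(1+\epsilon)N}(\nu)$. We may assume $\sqrt U\ge(A+2)\delta$. Define $\sqrt{p_0}=\sqrt U-\delta$ and $\sqrt p=\sqrt{p_0}-A\delta$, so that $1/N\le p\le1-1/N$. For $q<p$ and $x\ge p_0$,
$$(1+\epsilon)N\mathcal K(q,x)\ge(N+1)(1+\tfrac\epsilon2)\mathcal K(q^+,x)\ge(N+1)\mathcal K(q^-,x)+16\log N.$$
The condition in (0.2) at $p_0$ therefore implies (1.3) at $p$. Proposition 1.2.1 gives $\mathcal R_N(\nu)\ge p(1-3/N)$.

For the upper bound, set aside $m=\lceil\epsilon N/4\rceil$ examples, and let $r_1$ be the empirical error rate on the other $n=N-m$. For $j=0,\dots,n$, draw $\theta_j$ from $\pi(\cdot\mid r_1\le j/n)$. Let $\widehat\theta$ be a $\theta_j$ making the fewest errors on the $m$ examples set aside.

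Put $N'=(1-\epsilon)N$, so that $n\ge(1+\frac\epsilon2)N'$ and $N'\ge N/2$. Define $\sqrt{p_0}=\sqrt{U_{N'}(\nu)}+\delta$ and $\sqrt p=\sqrt{p_0}+A\delta$. We may assume $p\le1$. By (0.2), some $q<p_0$ satisfies
$$V(q)>\int_{[p_0,1]}e^{-N'\mathcal K(q,x)}\,\nu(dx).$$
For $x\ge p$, Lemma 1.1.1 gives $n\mathcal K(q^+,x)\ge N'\mathcal K(q,x)+8\log N$. Lemma 1.3.1, with sample size $n$ and $s=q^+$, then shows that $R(\theta_{\lfloor nq^+\rfloor})<p$ with probability at least $1-2N^{-8}$.

Applying (1.1) on the second part of the sample to the $n+1\le N$ candidates, we get
$$\sqrt{R(\widehat\theta)}\le\sqrt p+2\sqrt{3\log(N)/m}$$
with probability at least $1-2N^{-8}-2N^{-2}\ge1-1/N$. It remains to take expectations. $\square$

Both bounds were obtained with probability $1-O(1/N)$, and not only in the mean.

# 2. Sharpness of the local bound

## 2.1. Log-concave densities of states

The entropy $S=\log V$ is concave, for instance, when $\nu$ has a log-concave density, or when $V(x)$ is proportional to $(x-R^*)_+^d$. Gibbs posteriors are then optimal, and so is Catoni's analysis of them, with no change in the sample size.

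**Theorem 2.1.1.** *For any $\eta>0$ there is a constant $C$ with the following property. If $\nu$ is supported by $[\eta,1]$, if $S$ is concave on $\{V>0\}$ and if $B_N(\nu)\le1-\eta$, then*
$$B_N(\nu)-C\sqrt{\log(N)/N}\le\mathcal R_N(\nu)\le B_N(\nu).$$

*Proof.* The upper bound is (0.1). For the lower bound we may assume $N$ large. The constants $H\ge1$, $c_1$ and $c_2$ below depend on $\eta$ only. Put
$$b=B_N(\nu)-\delta,\qquad x=b-H\delta,\qquad p=x-\delta .$$
We may assume $p\ge1/N$, and by Proposition 1.2.1 it is enough to prove (1.3). Suppose that it fails at some $q<p$. Then $V(q)>0$, so $q\ge\eta$. We will find $(\beta,\lambda)$ for which $b$ violates (0.1), contradicting $b<B_N(\nu)$.

Let $\beta\ge0$ be a supergradient of $S$ at $x$. Integrating by parts,
$$e^{-F(\beta)}=e^{-\beta}+\beta\int_0^1e^{-\beta u}V(u)\,du\le(1+\beta)\,e^{S(x)-\beta x}.$$
Also $F(\lambda)\le\lambda y-S(y)$ for any $y\in[q,x]$. Thus (0.1) implies
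$$\lambda[\Phi_{\lambda/N}(b)-y]\le S(x)-S(y)+\beta(b-x)+\log(1+\beta).$$
The maximum in $\lambda$ of the left-hand side is $N\mathcal K(y,b)$. It is therefore enough to find $y\in[q,x]$ such that
$$N\mathcal K(y,b)>S(x)-S(y)+\beta(b-x)+\log(1+\beta). \tag{2.1}$$
The maximizing $\lambda$ will then exceed $\beta$, because the left-hand side of (2.1) is at most $\lambda(b-y)$ and the right-hand side is at least $\beta(b-y)$.

If $V(x)\le2V(p)$, concavity gives $\beta\le1/\delta$. Take $y=x$. By Pinsker's inequality the left-hand side of (2.1) is at least $32H^2\log N$, whereas the right-hand side is at most $H+\log N$.

Otherwise $\nu((p,x])\ge V(x)/2$, and the failure of (1.3) gives
$$S(x)-S(q)\le(N+1)\mathcal K(q^-,x)+12\log N\le N\mathcal K(q,x)+c_1N\delta\,(x-q).$$
Here we used $q-q^-\le2\delta$, $x-q\ge\delta$, and the bound $|\partial_u\mathcal K(u,x)|=O(x-u)$, valid for $\eta/2\le u\le x\le1-\eta$. The slope $\gamma=[S(x)-S(q)]/(x-q)$ thus satisfies
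$$\beta\le\gamma\le N\Big[\frac{\mathcal K(q,x)}{x-q}+c_1\delta\Big]=O(N).$$
Take $y=q$. The right-hand side of (2.1) is at most $(b-q)(\gamma+c_2N\delta)$. On the other hand, $u\mapsto\mathcal K(q,u)-(u-q)^2/2$ is convex and vanishes at $q$, so that
$$\frac{\mathcal K(q,b)}{b-q}\ge\frac{\mathcal K(q,x)}{x-q}+\frac{H\delta}2 .$$
Hence (2.1) holds when $H>2(c_1+c_2)$. $\square$

## 2.2. An example where every temperature fails

Large families of independent bad rules are known to defeat Bayesian and PAC-Bayesian procedures with a prescribed amount of regularization (Grünwald and Langford, 2007; Zhu, Ohannessian and Srebro, 2026). We will see that two such families defeat all temperatures at once, although the density of states makes the problem easy.

Let $X=(\ell,\xi)$ be uniform on $\{1,\dots,N^3\}\times[0,1)$. The *cloud with parameter $v$* is the family of rules
$$f_\omega(X)=\mathbb 1\big[(\xi-\omega_\ell)\bmod1<v\big],\qquad\omega\in[0,1)^{N^3},$$
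with $\omega$ uniform. Each of them predicts $1$ with probability $v$. With probability at least $1-1/N$, the coordinates $\ell$ in the sample are distinct. Under the law of $\omega$, the predictions on the sample are then independent Bernoulli variables of mean $v$.

Let $Y=0$. Take a single rule $\theta_0$ of error rate $q=1/5$, and two clouds with parameters $x_1=1/3$ and $x_2=2/3$. Choose the prior weights so that
$$\nu(\{x_i\})=\nu(\{q\})\exp\big\{N\big[\mathcal K(q,x_i)-\tfrac1{100}\big]\big\}.$$
Lemma 1.3.1, with $p=1/3$ and $s$ slightly larger than $q$, shows that $\mathcal R_N(\nu)-1/5$ is exponentially small.

Now let $r_0=r(\theta_0)$, and let $x_i(\lambda)$ be the number whose odds are those of $x_i$ multiplied by $e^{-\lambda/N}$. When the coordinates $\ell$ are distinct, the weight of cloud $i$ under $\pi_{\exp(-\lambda r)}$, divided by that of $\theta_0$, is
$$\frac{\nu(\{x_i\})}{\nu(\{q\})}\,e^{\lambda r_0}\big(1-x_i+x_ie^{-\lambda/N}\big)^N=\exp\Big\{N\Big[\mathcal K\big(r_0,x_i(\lambda)\big)+\mathcal K(q,x_i)-\mathcal K(r_0,x_i)-\tfrac1{100}\Big]\Big\}.$$
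The odds of $x_2(\lambda)$ are four times those of $x_1(\lambda)$, so either $x_2(\lambda)\ge1/3$ or $x_1(\lambda)\le1/9$. One of the two is thus at distance at least $4/45$ from $q$, and $2(4/45)^2>0.015$. When $r_0$ is close enough to $q$, Pinsker's inequality shows that, for every $\lambda$, one of the two ratios exceeds $e^{N/200}$. This proves

**Theorem 2.2.1.** *There are densities of states $\nu_N$ on three points for which $\mathcal R_N(\nu_N)$ tends to $1/5$ exponentially fast, and problems with these densities of states in which, with probability tending to one,*
$$\inf_{\lambda\in\mathbb R}\pi_{\exp(-\lambda r)}(R)\ge\tfrac13-o(1).$$

No way of choosing the temperature from the data can help in this example.

# 3. Optimal constants

In this chapter $d\to\infty$ and $d/N\to0$. The parameters $R^*$, or $c$ and $\kappa$ in the last section, stay fixed. Let $\mathcal E_N$ be the supremum over models of
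$$\inf_\rho\ \sup_P\ \mathbb P[\rho(R)]-R^*,$$
where $P$ ranges over the distributions satisfying (0.3) with the given $d$ and $R^*$. Let $\mathcal E_N^{\rm all}$ be the same quantity when the estimator may output any randomized classification rule, inside the model or not.

## 3.1. A local bound with a free centring

The following variant of Catoni's argument lets us choose the variance term. Let $\rho=\pi_{\exp(-\lambda r)}$ and $\overline\rho=\mathbb P(\rho)$. Let $g:\mathcal X\times\mathcal Y\to[0,1]$ be a non-random function, and put
$$\psi=\sigma(\theta)-g,\qquad w=\overline\rho[P(\psi^2)].$$
With $a=\lambda/N$, we have $e^{-a\psi}\le1-a\psi+\frac{a^2}2e^a\psi^2$. Writing $\overline P$ for the empirical distribution, we deduce that for each $\theta$,
$$\mathbb P\Big[\exp\Big\{\lambda(P-\overline P)(\psi)-\frac{\lambda^2e^{a}}{2N}P(\psi^2)\Big\}\Big]\le1 .$$
Integrate with respect to $\pi_{\exp(-\beta R)}$. Then use the inequality $\rho(h)-\mathcal K(\rho,\mu)\le\log\mu(e^h)$ and Jensen's inequality. The terms in $g$ cancel in expectation, leaving
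$$\lambda\,\mathbb P[\rho(R-r)]\le\mathbb P[\mathcal K(\rho,\pi_{\exp(-\beta R)})]+\frac{\lambda^2e^a}{2N}w .$$
Moreover
$$\lambda\rho(r)+\mathcal K(\rho,\pi_{\exp(-\beta R)})=-\log\pi(e^{-\lambda r})+\beta\rho(R)-F(\beta),$$
and $\mathbb P[-\log\pi(e^{-\lambda r})]\le F(\lambda)$ by concavity. Therefore
$$(\lambda-\beta)\,\overline\rho(R)\le F(\lambda)-F(\beta)+\frac{\lambda^2e^{\lambda/N}}{2N}w. \tag{3.1}$$
Since $F'(\gamma)=\pi_{\exp(-\gamma R)}(R)$, assumption (0.3) gives
$$F(\lambda)-F(\beta)\le(\lambda-\beta)R^*+d\log(\lambda/\beta). \tag{3.2}$$
Let $y_*\simeq0.2847$ achieve the minimum defining $\Gamma$. Taking $\beta=y_*\lambda$, we obtain

**Lemma 3.1.1.** *Assume (0.3). For any $v>0$, the choice $\lambda=\sqrt{2Nd\log(1/y_*)/v}$ gives*
$$\overline\rho(R)-R^*\le\frac12\Big(1+e^{\lambda/N}\frac wv\Big)\sqrt{\frac{\Gamma vd}N}.$$

The ratio $\beta/\lambda$ already matters for moderate samples. When $N=1000$, $d=10$ and $R^*=0.2$, Catoni (2007, Section 1.3.3) obtains the bound $0.373$. Inequalities (0.1) and (3.2) with $\lambda=345$ and $\beta=98$ give $0.300$.

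## 3.2. A least favourable density of states

Fix $\zeta\in(0,1)$ and an integer $J$. Put $y_j=(1-\zeta)^j$ for $0\le j<J$, and $y_j=0$ for $j\ge J$. Let $M=\lfloor e^{\zeta d}\rfloor$, and let $T$ be an integer variable with $\Pr(T\ge j)=M^{-j}$ for $j\ge0$. We call the law of $R^*+\Delta y_T$ the *staircase of height $\Delta$*.

It satisfies (0.3). Indeed $y_j-y_{j+1}\ge\zeta y_j$, so Jensen's inequality gives
$$Z\overset{\rm def}=\mathbb E\,e^{-\gamma\Delta y_T}\ge\frac1M\mathbb E\,e^{-\gamma\Delta y_{T+1}}\ge\frac ZM\exp\big\{\zeta\gamma[\pi_{\exp(-\gamma R)}(R)-R^*]\big\},$$
and $\log M\le\zeta d$.

Let either $h(y)=(1-y)^2/2$ and $0<G<\Gamma$, or $h(y)=1-y+y\log y$ and $0<G<\Gamma_0$. By the definition of these constants, choosing first $\zeta$ small and then $J$ large ensures that
$$G\,h(y_j)<j\zeta,\qquad1\le j\le J. \tag{3.3}$$

Let us realize the staircase in a model. Put $p=R^*+\Delta$ and $q_j=R^*+\Delta y_j$. For $1\le j\le J$, form a group of $M_j=1+\lfloor M^j/(2J)\rfloor$ rules, each of prior mass $\nu(\{q_j\})\le M^{-j}$. The rule in position $I_j$ has error rate $q_j$, and the others have error rate $p$. Those others weigh at most $1/2\le\nu(\{p\})$ in total, and one more rule of error rate $p$ takes the remaining mass.

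An example is *active* with some probability $\alpha$. On active examples the error indicators are independent, with means $R(\theta)/\alpha$. On the others no rule makes an error. The label is an independent fair bit, and $X$ lists the predictions of all the rules and tells whether the example is active. We consider three cases.

| Case | $R^*$ | $\alpha$ | $\Delta$ | $h(y)$ |
|---|---|---|---|---|
| (a) | $0$ | $1$ | $Gd/N$ | $1-y+y\log y$ |
| (b) | in $(0,1)$ | $1$ | $\sqrt{GR^*(1-R^*)d/N}$ | $(1-y)^2/2$ |
| (c) | in $(0,1/2)$ | $2p$ | $\sqrt{GR^*d/(2N)}$ | $(1-y)^2/2$ |

In each case, the log-likelihood ratio of $q_j$ against $p$, computed on the rule in position $I_j$, has mean
$$N\alpha\,\mathcal K(q_j/\alpha,p/\alpha)=[G\,h(y_j)+o(1)]\,d$$
and variance $O(d)$. On the other hand, $\log M_j=[j\zeta+o(1)]d$. Chebyshev's inequality, (3.3) and Lemma 1.1.2 prove

**Lemma 3.2.1.** *In the three cases, when the positions are drawn independently and uniformly, the best probability of guessing $I_j$ from the sample tends to zero for each $j$.*

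## 3.3. Posterior distributions

In cases (a) and (b), Lemma 3.2.1 shows that any posterior distribution has an excess error rate of at least $[1-o(1)]\Delta$ for some choice of the positions. We may then let $G$ increase to $\Gamma_0$ or $\Gamma$.

Conversely, when $R^*=0$, use $\lambda\Phi_{\lambda/N}(b)\ge N(1-e^{-\lambda/N})b$ in (0.1), with $\lambda=N\log(1/y)$ and $\beta=y\lambda$. Together with (3.2), this gives
$$b\le\frac{d\log(1/y)}{N(1-y+y\log y)} .$$

When $0<R^*<1$, apply Lemma 3.1.1 with $v=R^*(1-R^*)$ and the constant function $g=\overline\rho(R)$. Then $w=\overline\rho(R)[1-\overline\rho(R)]$. The bound $w\le1$ shows first that $\overline\rho(R)\to R^*$ uniformly, and hence that $w\to v$. We have proved

**Theorem 3.3.1.** *When $R^*=0$, $\mathcal E_N\sim\Gamma_0\,d/N$. When $0<R^*<1$,*
$$\mathcal E_N\sim\sqrt{\Gamma R^*(1-R^*)\,d/N}.$$

## 3.4. Leaving the model

Let now $0<R^*<1/2$. In case (b) the rules err independently, so a vote between them would do much better than any one of them. We will show that either a vote beats the whole model, or the variance term is at most $R^*/2+o(1)$.

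Set aside $m=\lceil N/\sqrt d\rceil$ examples, and work with the remaining $n\sim N$. Let $\rho$ be the Gibbs posterior of Lemma 3.1.1 for $v=R^*/2$. Take $g=\overline\rho(\sigma)$, so that $w=P[g(1-g)]$. As before, $\overline\rho(R)=R^*+o(1)$ uniformly.

To any triple of rules associate their vote, which outputs the label proposed by at least two of them if there is one, and the first proposal otherwise. Let $R_3$ be its error rate. The vote errs only if at least two of the rules do. Since
$$3g^2-2g^3=\tfrac32g-g(1-g)-2g(g-\tfrac12)^2,$$
we have
$$\overline\rho^{\otimes3}(R_3)\le P(3g^2-2g^3)\le\tfrac32\overline\rho(R)-w. \tag{3.4}$$

Let $\rho_3$ be the Gibbs posterior on votes, with prior $\pi^{\otimes3}$ and inverse temperature $\lambda_3=\sqrt{n\lambda}$. As $d\overline\rho/d\pi\le e^\lambda$,
$$-\log\pi^{\otimes3}(e^{-\lambda_3R_3})\le\lambda_3\,\overline\rho^{\otimes3}(R_3)+3\lambda .$$
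Apply (3.1) with $\beta=0$ in the model of votes. Since $\lambda/n\to0$, we get
$$\mathbb P[\rho_3(R_3)]\le\overline\rho^{\otimes3}(R_3)+O\big(\sqrt{\lambda/n}\big)\le\tfrac32R^*-w+o(1).$$
So either $\mathbb P[\rho_3(R_3)]\le R^*$, or $w\le R^*/2+o(1)$. In the second case, Lemma 3.1.1 bounds the excess error rate of $\rho$ by $[1+o(1)]\sqrt{\Gamma R^*d/(2N)}$.

Draw one rule from $\rho$ and one vote from $\rho_3$, and keep the one making fewer errors on the $m$ examples set aside. This choice costs at most $m^{-1/2}=o(\sqrt{d/N})$ in expectation, which gives the upper bound.

For the converse we need to know that rules which cannot be located do not help prediction.

**Lemma 3.4.1.** *Let $Y$ be a fair bit, and let $X$ list the predictions of some groups of rules whose error indicators are independent of $Y$. Given positions $I_j$, let these indicators be independent fair bits, except that the one in position $I_j$ of group $j$ has mean $(1-t_j)/2$, with $t_j\ge0$. If the $I_j$ are independent with laws $\mu_j$, any prediction of $Y$ from $X$ errs with probability at least*
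$$\frac12-\frac12\sum_jt_j\sqrt{\max_i\mu_j(i)} .$$

*Proof.* The indicators of group $j$ have density $1+t_j\sum_i\mu_j(i)(1-2\sigma_{j,i})$ with respect to the uniform law. By the Cauchy–Schwarz inequality, their total variation distance to it is at most $\frac12t_j[\sum_i\mu_j(i)^2]^{1/2}$. This distance is subadditive over independent groups. Under the uniform law, $X$ is independent of $Y$. $\square$

Apply this to an active test example in case (c), conditionally on the sample. The positions remain independent, because the likelihood factorizes over the groups. We have $t_j=1-q_j/p\le\Delta/p$, and $\mathbb E\max_i\mu_j(i)\to0$ by Lemma 3.2.1. Active examples have probability $2p$, so any estimator has an average error rate of at least $p-o(\Delta)$. This proves

**Theorem 3.4.2.** *When $0<R^*<1/2$,*
$$\mathcal E_N^{\rm all}\sim\sqrt{\frac{\Gamma R^*d}{2N}}\sim\frac{\mathcal E_N}{\sqrt{2(1-R^*)}},$$
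*and this value is achieved by an estimator which outputs one rule of the model or a vote of three.*

The polynomial in (3.4) is that of Schapire (1990). Votes of three are known to give the optimal order of magnitude for noiseless Vapnik–Chervonenkis classes (Aden-Ali et al., 2024; Rawal and Zhivotovskiy, 2026). For small $R^*$, the gain approaches the factor $\sqrt2$ familiar from sequential prediction with finitely many experts (Cesa-Bianchi et al., 1997). It disappears as $R^*$ increases to $1/2$, where the constant given by (0.1) becomes optimal among all estimators.

## 3.5. Margin assumptions

**Theorem 3.5.1.** *Fix $c>0$ and $\kappa>1$, and consider the problems satisfying (0.3) and (0.4).*

1. *For a suitable $\lambda$, uniformly over these problems, $\mathbb P[\pi_{\exp(-\lambda r)}(R)]-R^*\le[1+o(1)]\Delta_\kappa(\Gamma)$.*
2. *For any $0<G<\Gamma$, there are such problems in which $\mathbb P[\inf_\lambda\pi_{\exp(-\lambda r)}(R)]-R^*\ge[1-o(1)]\Delta_\kappa(G)$.*
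3. *For any $0<G<2$, there are models in which every estimator has an excess error rate of at least $[1-o(1)]\Delta_\kappa(G)$ for one such problem.*

*Proof.* Write $\Delta=\Delta_\kappa(G)$ and $v=(\Delta/c)^{1/\kappa}$. Then $\Delta^2=Gvd/N$, and both $v$ and $t=\Delta/v$ tend to zero.

*Part 1.* This is Catoni's argument with a different tuning. Take $G=\Gamma$ and $g=\sigma(\widetilde\theta)$ in Lemma 3.1.1, and put $z=[\overline\rho(R)-R^*]/\Delta$. By (0.4) and Jensen's inequality, $w\le vz^{1/\kappa}$. Hence $2z\le1+e^{\lambda/N}z^{1/\kappa}$. Since $\lambda/N=(1-y_*)t\to0$, this gives $z\le1+o(1)$.

*Part 2.* Take $X$ as in Section 2.2, and $Y$ independent of $X$ with $P(Y=1)=(1-t)/2$. The model consists of the cloud with parameter $v$ and of the rules $f_j=\mathbb 1(\xi<vy_j)$, $1\le j\le J$. The best rule is $f_J=0$. A rule predicting $1$ with probability $u\le v$ has excess error rate $tu\ge cu^\kappa$, so (0.4) holds. Choose the prior so that the density of states is the staircase of height $\Delta$, satisfying (3.3) for $h(y)=(1-y)^2/2$.

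Let $r'=r-r(f_J)$ and $\lambda=ud/\Delta$, so that $a=\lambda/N=ut/G$. Let $N_0$ and $N_1$ count the labels. When the coordinates $\ell$ are distinct, the logarithm of the average of $e^{-\lambda r'}$ over the cloud is
$$N_0\log[1+v(e^{-a}-1)]+N_1\log[1+v(e^a-1)]=-(N_0-N_1)va+[1+o(1)]\frac{Nva^2}2$$
for fixed $u$. Here $N_0-N_1=Nt+O_{\mathbb P}(\sqrt N)$, $Ntva=ud$ and $Nva^2=u^2d/G$. Moreover $r'(f_j)/\Delta$ has mean $y_j$ and variance at most $1/(Gd)$.

Let $d\,\phi_j(u)$ be the logarithm of the posterior weight of the cloud divided by that of $f_j$. We have shown that, in probability,
$$\phi_j(u)\longrightarrow j\zeta-u(1-y_j)+\frac{u^2}{2G}\ \ge\ j\zeta-\frac{G(1-y_j)^2}2>0 .$$
Each $\phi_j$ is convex, so the convergence is uniform on compact sets. The limit tends to infinity with $|u|$, so by convexity $\inf_u\phi_j(u)$ also converges to a positive number. With probability tending to one, all Gibbs posteriors therefore put mass $1-o(1)$ on the cloud, whose excess error rate is $\Delta$.

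*Part 3.* Choose $\zeta<2-G$. Let $\Theta=\{1,\dots,M\}^J$ with the uniform prior, and draw $\widetilde\theta$ uniformly. For $1\le j\le J$, put
$$\alpha_j=2v(y_{j-1}^2-y_j^2),\qquad t_j=\frac t{y_{j-1}+y_j}.$$
An example falls in region $j$ with probability $\alpha_j$. Outside these regions no rule errs. In region $j$, each word of length $j$ has its own error indicator, shared by all the rules beginning with that word. These indicators are independent fair bits, except that the one of the prefix of $\widetilde\theta$ has mean $(1-t_j)/2$. The label is an independent fair bit, and $X$ gives the region and all the predictions.

Suppose that the longest common prefix of $\theta$ and $\widetilde\theta$ has length $j$. Then $\theta$ has excess error rate $\sum_{l>j}\alpha_lt_l/2=\Delta y_j$, and it disagrees with $\widetilde\theta$ with probability $\sum_{l>j}\alpha_l/2=vy_j^2$. The density of states is thus the staircase, and (0.4) holds because $c(vy_j^2)^\kappa\le\Delta y_j$.

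For a word of length $j$, consider the likelihood ratio of the mean $(1-t_j)/2$ against $1/2$. Call it $\Lambda_j$ when the word is the prefix of $\widetilde\theta$. Then $\log\Lambda_j$ has variance $O(d)$ and mean equivalent to
$$\frac{N\alpha_jt_j^2}2=Gd\,\frac{y_{j-1}-y_j}{y_{j-1}+y_j}.$$
This equals $Gd\zeta/(2-\zeta)<\zeta d$ for $j<J$, and $Gd$ for $j=J$. If $J$ is large enough, each $M^{-j}\Lambda_1\cdots\Lambda_j$ is therefore exponentially small in $d$, with probability tending to one.

Let $L_i$ be the density of the sample given $\widetilde\theta_1=i$, with respect to the law under which all indicators are fair. It is the average, over the rules beginning with $i$, of the product of the likelihood ratios of their prefixes. Sorting these rules by their longest common prefix with $\widetilde\theta$, we get
$$\frac{L_{\widetilde\theta_1}}M=\sum_{j=1}^JM^{-j}\Lambda_1\cdots\Lambda_j\,W_j .$$
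Here $W_j$ is $M^{j-J}$ times a sum of at most $M^{J-j}$ products of likelihood ratios of words which are not prefixes of $\widetilde\theta$. Each product has mean one, so $\mathbb E\,W_j\le1$.

By Markov's inequality and Lemma 1.1.2, the probability of guessing $\widetilde\theta_1$ tends to zero. The same holds for every longer prefix. Lemma 3.4.1, applied in each region with a single group, now bounds the average error rate of any estimator from below by
$$\sum_j\frac{\alpha_j}2-o\Big(\sum_j\alpha_jt_j\Big)=R^*+\Delta-o(\Delta).\qquad\square$$

The adaptive estimators of Catoni (2007, Corollary 2.1.17 and, for a single model, Theorem 2.2.11) are Gibbs posteriors at a temperature chosen from the data. By the second part, no refinement of their analysis can bring the constant below $\Gamma$. By the third, no other method can save more than a factor $\Gamma/2<2.46$ in sample size over the best Gibbs posterior. The exact constant for arbitrary estimators under (0.4) remains open.
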